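\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[top=3cm,bottom=3cm,left=2.8cm,right=2.8cm]{geometry}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\OC}{\mathrm{OC}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{An Oracle Inequality for Ranking and Selection Using Independent Sparse Additive Beliefs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider ranking and selection with a sparse additive belief, where at most $s$ of $p$ features matter, and ask what it costs not to know which ones. We assume that the features can be set separately, that each has a baseline level with zero effect, that the components have independent priors, and that the noise is Gaussian with known variance. We construct one policy that, for every sparsity pattern, matches the Bayes-optimal policy that knows the pattern and has budget $N$. The match is in expected opportunity cost, up to a factor $1+\gamma$ and a fraction $\eta$ of the expected range. It takes $O(\gamma^{-3}(N+s)\log^5(2pN/(\gamma\eta)))$ measurements. The priors need only be integrable, and there is no condition on smoothness or signal strength. When the components have a common prior, the budget does not depend on $p$. With independent inclusion indicators, the construction also lifts any policy designed for a known pattern, including the knowledge gradient. We prove a minimax counterpart as well. Finally, the term $s$ is necessary up to logarithms, and nearly $p$ measurements can be needed once constraints, interactions or correlations between features are allowed.
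\end{abstract}

\section{Introduction}

In ranking and selection (R\&S), a limited number of noisy experiments is spent on a finite set of alternatives, and then one alternative is chosen. The choice is judged by its opportunity cost, the gap between its value and the best value. An alternative is often a setting of many features, such as the doses of the possible ingredients of a material, and only a few features affect the outcome.

For such problems \citet{li2015} proposed the sparse additive belief
\[
\mu(x)=f_1(x_1)+\cdots+f_p(x_p),\qquad f_j\equiv0\ \text{ for } j\notin S,
\]
where the sparsity pattern $S$ is small and unknown. They combined the knowledge gradient with the group Lasso so as to learn $S$ during the search. Their theorems bound the estimation error on the features that the Lasso keeps, provided that a constant fraction of the sample already satisfies a sparse Riesz condition. This leaves open the question behind the model: can a policy select as well as if it had been told $S$?

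The natural plan is to screen the features and then optimize over those that remain. It meets three obstacles. First, a relevant feature may be too weak to detect, although the policy that knows $S$ still sets it well. Second, a measurement reports only a sum, so strong features can hide weak ones. Reading $s$ features separately would multiply the budget by $s$. Third, screening changes the joint distribution of the surviving components, and a policy tuned to the prior need not tolerate the change.

In this paper we answer the question for product sets of alternatives, under Gaussian noise, when the components are independent and vanish at a baseline level. Let $\OPT_S(N)$ be the least expected opportunity cost that $N$ measurements can achieve when $S$ is known, and let $D$ be the range of $\mu$. Given $\gamma,\eta\in(0,1]$, we construct a policy with budget $O(\gamma^{-3}(N+s)\log^5(2pN/(\gamma\eta)))$ whose expected opportunity cost satisfies
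\begin{equation}\label{eq:main}
\OC_S\le(1+\gamma)\,\OPT_S(N)+\eta\,\EE_SD\qquad\text{for every }S\text{ with }|S|\le s.
\end{equation}
Thus, once $N\ge s$, knowledge of the pattern is worth at most a polylogarithmic factor in the budget. This holds for every integrable prior and every noise level, although $\OPT_S(N)$ itself is unknown for most priors. Since $\eta$ enters through a logarithm, fast rates such as $1/N$ are preserved up to logarithms.

The policy first \emph{rehearses} each feature. It simulates how a good policy would measure and set the feature if its effect happened to be zero. It then tests whether the true effect is noticeable at the rehearsed levels. If not, a change of measure shows that the rehearsed setting is nearly as good as an informed one. The main technical step is to carry out all $p$ tests with about $N+s$ measurements, and with outcomes that can be coupled to \emph{independent} tests. This independence lets us compare the surviving features with the known-pattern problem.

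Section \ref{sec:lit} discusses earlier work and Section \ref{sec:prelim} sets up the model. Section \ref{sec:policy} describes the policy, and Section \ref{sec:kg} gives a version that lifts the knowledge gradient or any other policy. Section \ref{sec:theory} states the Bayesian bounds, a minimax bound and the lower bounds. All proofs are in Appendix B.

\section{Literature}\label{sec:lit}

The knowledge gradient was developed for lookup tables by \citet{frazier2008} and for linear beliefs by \citet{negoescu2011}. \citet{wang2016} compare it with the optimal policy at a finite budget under a submodularity assumption. In these works the structure of the belief is known.

For sparse linear models, \citet{hao2020}, \citet{jang2022} and \citet{yavas2023} bound regret or error probability in terms of the sparsity and the conditioning of the set of alternatives. Factor screening \citep{bettonvil1997} and query algorithms for sparse additive models \citep{tyagi2018} recover the features whose effects are large enough. On product sets, \citet{zimmert2018} explore all coordinates in parallel. The closest setting to ours is that of \citet{peng2026}. They study sparse additive selection on a finite product set with baseline levels, and determine minimax costs when each query may change a limited number of features. These results give rates for particular classes of truths. Our benchmark is the optimal known-pattern policy for an arbitrary prior on the components, or for an arbitrary bounded class of components. We know of no earlier bound of the form \eqref{eq:main}.

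General methods for removing irrelevant variables have also been studied. Hashing features into $B$ groups \citep{nayebi2019,papenmeier2022} separates the relevant ones with probability $B!/((B-s)!B^s)$. One must therefore accept about $s^2$ groups, most of them still irrelevant, or a success probability near $e^{-s}$ when $B=s$. In learning theory, \citet{blum1995} and \citet{bshouty1998} turn learners for Boolean classes into learners that tolerate many irrelevant attributes. Our rehearsals share their idea of treating a variable as irrelevant until the data contradict this.

We use several known tools. Hadamard weighing designs go back to \citet{hotelling1944}. Random signs, hashing and medians form the CountSketch of \citet{charikar2002}. Testing many items coarsely and few items finely is the idea of precision sampling \citep{andoni2011}. One lower bound adapts the argument of \citet{baryossef2004} for set disjointness. Embedding one coordinate among simulated ones is also standard in that literature.

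\section{Notation and Preliminaries}\label{sec:prelim}

We write $[p]=\{1,\ldots,p\}$ and use $c,C$ for positive absolute constants. For a function $f$ on a finite set, let $\Delta_f(a)=\max f-f(a)$ and $D_f=\max f-\min f$. Appendix A lists the main symbols.

\subsection{The Bayesian Model}

A policy with budget $n$ measures at most $n$ alternatives $x\in\cX$ in sequence and then selects an alternative $\hat x$. It may be randomized. A measurement returns $\mu(x)+\sigma Z$, where $\sigma>0$ is known and $Z$ is a fresh standard normal variable.

\begin{assumption}\label{as:product}
$\cX=\cX_1\times\cdots\times\cX_p$, where each $\cX_j$ is a finite set of levels containing a baseline level $0$.
\end{assumption}

\begin{assumption}\label{as:additive}
$\mu(x)=\sum_jf_j(x_j)$, where $f_j(0)=0$ for all $j$ and $f_j\equiv0$ for $j\notin S$.
\end{assumption}

\begin{assumption}\label{as:indep}
Given $S$, the components $f_j$, $j\in S$, are independent. Their laws $\Pi_j$ are known, do not depend on $S$, and satisfy $\int D_f\,d\Pi_j(f)<\infty$.
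\end{assumption}

Let $\EE_S$ denote expectation under pattern $S$. The range of $\mu$ is $D=\sum_jD_{f_j}$, and the expected opportunity cost of a policy $\pi$ is
\[
\OC_S(\pi)=\EE_S\big[\max\mu-\mu(\hat x)\big]=\sum_{j\in S}\EE_S\,\Delta_{f_j}(\hat x_j).
\]
We call $\Delta_{f_j}(\hat x_j)$ the \emph{loss} of feature $j$. The benchmark $\OPT_S(N)$ is the minimum of $\OC_S(\pi)$ over policies with budget $N$. The minimizer may depend on $S$, and it exists by backward induction.

A \emph{one-feature policy} $\pi$ chooses levels $a_1,\ldots,a_N$ of a single component $f$ in sequence, observes $f(a_t)+\sigma Z_t$, and selects a level $\hat a$. Its risk is $r(\pi,f)=\EE\,\Delta_f(\hat a)$.

\subsection{Hadamard Readings}

Let $w$ be a power of two and let $H$ be a $w\times w$ matrix with entries $\pm1$ and orthogonal columns. Suppose that each feature $j$ in a set $A$ is given a level $b_j$, a column $h_j\in[w]$ and a sign $\xi_j$. Write $v_j=f_j(b_j)$.

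For each row $k$ we make two measurements. The first sets $x_j=b_j$ for the $j\in A$ with $\xi_jH_{kh_j}=1$, and the second does so for those with $\xi_jH_{kh_j}=-1$. All other features stay at baseline. If $d_k$ is the difference of the two results, then orthogonality gives
\begin{equation}\label{eq:reading}
\hat v_j:=\frac{\xi_j}{w}\sum_{k=1}^wH_{kh_j}d_k
=v_j+\sum_{j'\in A\setminus\{j\}:\ h_{j'}=h_j}\xi_j\xi_{j'}v_{j'}+\xi_je_{h_j},
\end{equation}
where $e_1,\ldots,e_w$ are independent $\cN(0,2\sigma^2/w)$ variables. We call this a \emph{reading of order $w$}. It costs $2w$ measurements. In a \emph{random} reading, the columns and signs are independent and uniform. In an \emph{exact} reading, the columns are distinct, so the errors are independent and Gaussian. An exact reading requires $|A|\le w$.

\section{A Selection Policy for an Unknown Sparsity Pattern}\label{sec:policy}

Fix integers $N,s\ge1$ and numbers $\gamma,\eta\in(0,1]$. We use the parameters
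\begin{gather*}
L=\Big\lceil20\log\frac{2pN}{\gamma\eta}\Big\rceil,\qquad m=NL,\qquad K=257L,\qquad T=\lceil2/\gamma\rceil,\qquad\bar s=2s+L,\\
\kappa=\frac{\gamma^2}{72L},\qquad\theta^2=\frac{\kappa\sigma^2}{8NL^2},\qquad\theta_i=\theta\sqrt i.
\end{gather*}
Since $L\ge14$, $\log N\le L/20$ and $Le^{-L}\le e^{-L/2}$, they satisfy
\begin{equation}\label{eq:L}
\sum_{i=1}^m\frac1i\le L,\qquad(7pmT+5)e^{-L}\le\eta.
\end{equation}

\subsection{Rehearsals and the Ideal Test}

A \emph{rehearsal} of a one-feature policy is a run on the zero function with simulated noise. It costs no measurements. It produces a list of levels $(a_1,\ldots,a_N)$ and a selection $\hat a$.

The \emph{ideal test} of a function $f$ on such a list is defined as follows. Draw $b_1,\ldots,b_m$ independently and uniformly from the list, and draw independent standard normal variables $G_1,\ldots,G_m$. The test \emph{fires} if, for some $i\le m$,
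\begin{equation}\label{eq:test}
|f(b_i)|\ge\frac{\theta_i}2\qquad\text{and}\qquad\Big|f(b_i)+\frac{\theta_iG_i}{\sqrt{8L}}\Big|\ge\theta_i.
\end{equation}
Otherwise it \emph{passes}. The zero function always passes, and every function passes with positive probability. Small indices $i$ detect effects that are weak but frequent in the list. Large indices detect effects that are strong but rare.

\subsection{Screening All Features Together}

The next algorithm imitates $p$ ideal tests. Its first stage locates the few indices that can decide each test. This stage has errors that depend on other features, so the decisions are left to a second stage with independent errors.

\begin{algo}[Screening]\label{alg:screen}
The input is one list of $N$ levels for each feature.
\begin{enumerate}
\item For each $j$, draw $b_{j1},\ldots,b_{jm}$ independently and uniformly from its list. Declare all features active.
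\item For $i=1,\ldots,m$, let $u_i=10KL\bar s/i+L$, and let $w_i$ be the least power of two that is at least $256(u_i+2\sigma^2/\theta_i^2)$. Make $8L+1$ independent random readings of order $w_i$ of the active features at the levels $b_{ji}$. \emph{Flag} $(j,i)$ if the median estimate for $j$ has absolute value at least $3\theta_i/8$. A feature becomes inactive at its $K$th flag.
\item If more than $\bar s$ features have flags, return the empty set. Otherwise let $w_*$ be the least power of two that is at least $\max(\bar s,16L\sigma^2/\theta^2)$. Make $K$ exact readings of order $w_*$, where the $k$th reading takes each feature at its $k$th flagged level, if it has one. Add independent Gaussian noise to the estimate for $(j,i)$ so that its variance is exactly $\theta_i^2/(8L)$.
\item Return the features $j$ for which some flagged pair $(j,i)$ has an estimate in Step 3 of absolute value at least $\theta_i$.
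\end{enumerate}
\end{algo}

\subsection{The Selection Policy}\label{sec:select}

The policy needs one-feature policies $\pi_j^1,\ldots,\pi_j^T$ for each $j$, fixed in advance. It also needs a \emph{final policy} with budget $N$ for the features that screening returns.

\begin{algo}[Selection]\label{alg:select}
\leavevmode
\begin{enumerate}
\item Draw $\ell$ uniformly from $[T]$.
\item For $k=1,\ldots,\ell$, rehearse $\pi_j^k$ independently for every $j$, and run Algorithm \ref{alg:screen} on the resulting lists. Let $R$ be the union of the returned sets.
\item Run the final policy on the features in $R$, holding the others at baseline.
\item For $j\in R$, select the level chosen by the final policy. For $j\notin R$, select the level chosen in the rehearsal of $\pi_j^\ell$.
\end{enumerate}
\end{algo}

Let $q_j^\ell(f)$ be the probability that $f$ passes independent ideal tests on independent rehearsals of $\pi_j^1,\ldots,\pi_j^\ell$, and let $q_j^0=1$. The \emph{Bayes subroutines} are defined recursively. The policy $\pi_j^\ell$ minimizes
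\begin{equation}\label{eq:bayes}
\int q_j^{\ell-1}(f)\,r(\pi,f)\,d\Pi_j(f)
\end{equation}
over one-feature policies $\pi$. The final policy is Bayes-optimal for independent components with laws proportional to $(1-q_j^\ell)\,d\Pi_j$, $j\in R$. It is arbitrary if one of these measures is zero. None of these definitions involves $S$ or a prior on $S$.

\section{Lifting the Knowledge Gradient and Other Policies}\label{sec:kg}

The Bayes subroutines require dynamic programming. They can be avoided when we wish to compete with a given family $(\pi^S)_{S\subseteq[p]}$ of policies with budget $N$. Suppose that the indicators $\zeta_j=1\{j\in S\}$ are independent with known means $\rho_j$. The pairs $(\zeta_j,f_j)$ are then independent. The \emph{simulation subroutines} are as follows.

For every $\ell$, the policy $\pi_j^\ell$ sets $\zeta_j=1$ and draws the other pairs from the prior. It runs the member of the family that corresponds to the resulting pattern, adding the simulated components to each observation.

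The final policy draws a \emph{stand-in} $(\zeta_j',f_j')$ for every $j\notin R$ from the prior conditioned on passing $\ell$ ideal tests. This is done by rejection sampling and costs no measurements. It then runs $\pi^{S'}$ with $S'=R\cup\{j\notin R:\zeta_j'=1\}$. When $\pi^{S'}$ asks for $x$, the features in $R$ are measured at their requested levels, and $\sum_{j\notin R}f_j'(x_j)$ is added to the result.

For example, let each component be a spline that vanishes at baseline and has Gaussian coefficients. Let $\pi^S$ be the knowledge gradient of \citet{negoescu2011} for the coefficients in $S$. This is the belief of \citet{li2015} with a block diagonal covariance matrix, and with the components normalized at baseline. Their Beta--Bernoulli indicators are independent, as required. The lifted policy never sums over the $2^p$ patterns.

\section{Theoretical Results}\label{sec:theory}

We first state the two properties of screening on which everything rests. We then give the Bayesian bounds, the minimax bound and the lower bounds.

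\subsection{Bayesian Opportunity Cost Bounds}

The first result says that a rehearsed selection can be trusted when the ideal test passes.

\begin{lemma}\label{lem:quiet}
Let $\pi$ be a one-feature policy and $f$ a fixed function. Rehearse $\pi$, obtaining the selection $\hat a$, and apply the ideal test to $f$ on the rehearsed list. Then
\[
\EE\big[\Delta_f(\hat a)\,1\{\text{the test passes}\}\big]\le(1+\gamma/2)\,r(\pi,f)+4e^{-L}D_f.
\]
\end{lemma}

The second says that all the ideal tests can be performed together. It places no bound on the size of the components.

\begin{proposition}\label{prop:screen}
Algorithm \ref{alg:screen} always uses at most $C\gamma^{-2}(N+s)L^5$ measurements. Under Assumptions \ref{as:product} and \ref{as:additive}, fix the lists and a truth with at most $\bar s$ nonzero components. The algorithm can be coupled with $p$ independent ideal tests, one for each component on its list. With probability at least $1-7pme^{-L}$, it returns exactly the features whose tests fire.
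\end{proposition}

Together they give the main result.

\begin{theorem}\label{thm:bayes}
Under Assumptions \ref{as:product}--\ref{as:indep}, the following hold.
\begin{itemize}
\item[(1)] Algorithm \ref{alg:select} with the Bayes subroutines is a policy $\hat\pi$ with budget at most
\begin{equation}\label{eq:budget}
C\gamma^{-3}(N+s)\log^5\frac{2pN}{\gamma\eta}.
\end{equation}
Simultaneously for all $S$ with $|S|\le s$, it satisfies
\[
\OC_S(\hat\pi)\le(1+\gamma)\,\OPT_S(N)+\eta\,\EE_SD.
\]
\item[(2)] If all features have the same levels and the same prior, then some policy satisfies the same inequality with $p$ replaced by $s$ in \eqref{eq:budget}.
\end{itemize}
\end{theorem}

The inequality can be averaged over any prior on patterns of size at most $s$, including priors with dependent indicators. For independent indicators we also have a version that only calls a given family of policies.

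\begin{theorem}\label{thm:lift}
Under Assumptions \ref{as:product}--\ref{as:indep}, suppose that the indicators are independent and $\sum_j\rho_j\le s$. Let $(\pi^S)$ be any family of policies with budget $N$. Algorithm \ref{alg:select} with the simulation subroutines is a policy $\hat\pi$ with budget at most \eqref{eq:budget}, and
\[
\EE\big[\OC_S(\hat\pi)\big]\le(1+\gamma)\,\EE\big[\OC_S(\pi^S)\big]+\eta\,\EE D,
\]
where the expectations include the random pattern.
\end{theorem}

\begin{remark}
A known block of interacting variables can be treated as one feature. A fixed unknown intercept costs only a factor four. Replace each measurement by the average of two measurements at $x$ minus the average of two at baseline; the noise is again $\cN(0,\sigma^2)$.
\end{remark}

\subsection{Minimax Opportunity Cost Bound}

Let all features have the same finite set of levels. Let $\cG$ be any class of functions on that set which contains the zero function and whose members satisfy $f(0)=0$ and $D_f\le1$. For $p\ge s$, let $\cM_p(n)$ be the minimax expected opportunity cost with budget $n$, over additive truths on the product set with components in $\cG$, at most $s$ of them nonzero. Then $\cM_s(n)$ is the minimax cost when the relevant features are known, and $\cM_s(n)\le\cM_p(n)$.

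\begin{theorem}\label{thm:minimax}
For every such class, every $p\ge s$ and every $n\ge C(N+s)\log^5(2sN/\eta)$,
\[
\cM_p(n)\le\tfrac52\,\cM_s(N)+\eta s.
\]
\end{theorem}

\begin{remark}
Suppose that the levels lie in $[0,1]$, that $\sigma=1$, and that the components are restrictions of functions with a $1$-Lipschitz derivative. With a known pattern, divide $[0,1]$ into $J$ equal intervals. Make an exact reading of order $w\ge s$ at the two extreme levels of each interval, and interpolate linearly. The expected uniform error per component is $O(J^{-2}+\sqrt{\log(2J)/w})$. Taking $J\asymp N^{1/5}$ and $w\asymp N^{4/5}$ gives $\cM_s(N)=O(sN^{-2/5}\sqrt{\log N})$ for $N\ge Cs^{5/4}$. By Theorem \ref{thm:minimax}, $O(N\log^5N)$ measurements achieve this order for every $p$. In contrast, the minimax squared estimation error under random design contains a term of order $s\log(p/s)/n$ \citep{raskutti2012}.
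\end{remark}

\subsection{Lower Bounds}

We now show that the term $s$ and the three structural restrictions are needed. Take $N=1$, $\gamma=1$ and $\eta=p^{-6}$, so that \eqref{eq:budget} is $O(s\log^5p)$. In all cases $D=\max\mu-\min\mu$.

\begin{theorem}\label{thm:lower}
For all large $p$, each setting below contains a problem with the following property. Every policy $\pi$ with budget at most $cp/\log p$ satisfies
\[
\OC_S(\pi)>2\,\OPT_S(1)+p^{-6}\,\EE_SD\qquad\text{for some $S$ with }|S|\le s.
\]
\begin{itemize}
\item[(1)] Assumptions \ref{as:product}--\ref{as:indep} hold, the components have a common prior, and $s=p$.
\item[(2)] The alternatives may form a subset of the product set, and $s=1$.
\item[(3)] The components may be two-factor interactions, $S$ is the set of relevant pairs, and $s=1$.
\item[(4)] The components may be jointly Gaussian and correlated across features, and $s=2$.
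\end{itemize}
\end{theorem}

\section{Conclusion}

For independent additive components on a product set with baseline levels, knowing the sparsity pattern saves at most a polylogarithmic factor and about $s$ further measurements. No recovery of the pattern is required. The policy finds the features whose effects could change the behavior of a good policy, and it sets the others by rehearsal. The lower bounds show that the same guarantee cannot hold for arbitrary constraints, interactions or covariances.

The constants are large and the power of the logarithm has not been optimized, so we make no claim about practical performance. The theorems also concern Algorithm \ref{alg:select}, and not the Lasso-based policy of \citet{li2015}. It remains open whether a one-step policy has the same oracle property, and what the exact logarithmic cost is.

\appendix
\section*{Appendix A. Notation}

\begin{center}\small
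\begin{tabular}{ll}\hline
\textbf{Symbol}&\textbf{Meaning}\\\hline
$p,\ s,\ S$&Number of features, sparsity bound, sparsity pattern\\
$N$&Budget of the policy that knows the pattern\\
$\Pi_j,\ \rho_j$&Prior of a relevant component, inclusion probability\\
$\Delta_f,\ D_f,\ D$&Loss function of $f$, range of $f$, range of $\mu$\\
$r(\pi,f)$&Risk of a one-feature policy\\
$m,\ \theta_i$&Length and thresholds of the ideal test\\
$K,\ T$&Largest numbers of flags per feature and of screenings\\
$q_j^\ell(f)$&Probability of passing the first $\ell$ ideal tests\\
$R,\ R^*$&Features returned by screening, and by the ideal tests\\\hline
\end{tabular}
\end{center}

\section*{Appendix B. Proofs}

We use two elementary facts. If $Y$ is a sum of independent $[0,1]$-valued variables and $\EE Y\le u$, then $\EE e^Y\le e^{(e-1)u}$, so
\begin{equation}\label{eq:chernoff}
\PP(Y\ge2u+L)\le e^{-L}.
\end{equation}
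Next, let $b$ be uniform on a list and put $F(z)=\PP(|f(b)|\ge z)$. For $y\ge0$ we have $\min(y,i)\le1+\sum_{k=1}^{i-1}1\{y\ge k\}$. Hence, for every $\alpha>0$,
\begin{equation}\label{eq:tail}
\EE\min\big(f(b)^2,\alpha^2\theta_i^2\big)\le\alpha^2\theta^2\Big(1+\sum_{k=1}^{i-1}F(\alpha\theta_k)\Big).
\end{equation}

\subsection*{B.1 Proof of Lemma \ref{lem:quiet}}

Let $\sigma Z_t$ be the observations in the rehearsal, and define
\[
V=\frac1{\sigma^2}\sum_{t=1}^Nf(a_t)^2,\qquad W=\frac1\sigma\sum_{t=1}^Nf(a_t)Z_t.
\]

We first show that the test rarely passes on a list with $V>\kappa$. Fix the list, and suppose that $F(2\theta_i)<L/i$ for all $i\le m$. Then $F(2\theta_m)<1/N$, so $|f|<2\theta_m$ on the whole list. By \eqref{eq:tail} with $\alpha=2$ and by \eqref{eq:L},
\[
V=\frac N{\sigma^2}\,\EE f(b)^2\le\frac N{\sigma^2}\,4\theta^2(1+L^2)\le\kappa.
\]
Thus $V>\kappa$ implies $F(2\theta_i)\ge L/i$ for some $i\le m$. With probability at least $1-e^{-L}$, some $k\le i$ then has $|f(b_k)|\ge2\theta_i\ge2\theta_k$. At the first such $k$, condition \eqref{eq:test} holds unless $|G_k|\ge\sqrt{2L}$. Therefore
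\begin{equation}\label{eq:power}
\PP(V>\kappa\text{ and the test passes})\le3e^{-L}.
\end{equation}

Each $a_t$ is chosen before $Z_t$ is drawn, so $\EE\exp(-\lambda W-\lambda^2V/2)=1$ for all $\lambda$. Taking $\lambda=\gamma/(6\kappa)$ gives
\begin{equation}\label{eq:mart}
\PP(V\le\kappa,\ W\le-\gamma/6)\le\exp\Big(-\frac{\gamma^2}{72\kappa}\Big)=e^{-L}.
\end{equation}
The law of a run of $\pi$ on $f$ has density $\Lambda=\exp(W-V/2)$ with respect to the law of the rehearsal. On the event $E=\{V\le\kappa,\ W>-\gamma/6\}$ we have $\Lambda\ge e^{-\gamma/3}$. Since the loss is nonnegative,
\[
\EE[\Delta_f(\hat a)1_E]\le e^{\gamma/3}\,\EE[\Lambda\,\Delta_f(\hat a)]=e^{\gamma/3}r(\pi,f)\le(1+\gamma/2)\,r(\pi,f).
\]
On the events in \eqref{eq:power} and \eqref{eq:mart}, the loss is at most $D_f$. This proves the lemma. \qed

\subsection*{B.2 Proof of Proposition \ref{prop:screen}}

\emph{Cost.} We have $\sigma^2/\theta^2=576NL^3/\gamma^2$. By \eqref{eq:L}, Step 2 uses at most
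\[
CL\sum_{i=1}^m\Big(\frac{KL\bar s+\sigma^2/\theta^2}{i}+L\Big)\le C\big(\bar sL^4+\gamma^{-2}NL^5\big)
\]
measurements. Step 3 uses at most $2Kw_*\le C(\bar sL+\gamma^{-2}NL^5)$. The bound follows from $\bar s=2s+L$.

\emph{Coupling.} An exact reading in Step 3 has variance $2\sigma^2/w_*\le\theta^2/(8L)$, so the noise can be raised as prescribed. Conditionally on Steps 1 and 2, the final errors of all flagged pairs are independent centered Gaussian variables. We may therefore draw an independent standard normal array $(G_{ji})$ in advance and take the estimate for $(j,i)$ to be
\[
f_j(b_{ji})+\theta_iG_{ji}/\sqrt{8L}.
\]
Define the ideal test for $j$ with the variables $(b_{ji},G_{ji})_{i\le m}$. These $p$ tests are independent.

\emph{Good events.} Let $F_j$ be the function $F$ for feature $j$. Let $i_j$ be the least $i\le m$ with $F_j(\theta_i)\ge4K/i$, or $\infty$ if there is none. Let $n_j$ be the least $n\le m$ with $\sum_{i\le n}F_j(2\theta_i)\ge L$, or $m$ if there is none. Both indices are deterministic. Consider the following events.
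\begin{itemize}
\item[(a)] For each $j$ with $i_j\le m$, at least $K$ indices $i\le i_j$ have $|f_j(b_{ji})|\ge\theta_i$.
\item[(b)] For each $i\le m$, $\ \sum_{j:\,i_j\ge i}\min\big(1,f_j(b_{ji})^2/\theta_i^2\big)\le u_i$.
\item[(c)] For each $j$ with $n_j<m$, some $i\le n_j$ has $|f_j(b_{ji})|\ge2\theta_i$.
\item[(d)] For each $j$, fewer than $K$ indices $i\le n_j$ have $|f_j(b_{ji})|\ge\theta_i/4$.
\item[(e)] For all $j$ and $i$, $|G_{ji}|<\sqrt{2L}$.
\end{itemize}

In (a), the count $Y$ is a sum of independent indicators with mean at least $4K$. So $\PP(Y<K)\le e^K\EE e^{-Y}\le\exp(K-4K(1-e^{-1}))\le e^{-L}$.

In (b), the terms are independent and at most $\bar s$ of them can be nonzero. By \eqref{eq:tail} with $\alpha=1$, each has mean at most $(1+4KL)/i\le5KL/i$. By \eqref{eq:chernoff}, the inequality fails for a given $i$ with probability at most $e^{-L}$.

In (c), the failure probability for a given $j$ is $\prod_{i\le n_j}(1-F_j(2\theta_i))\le e^{-L}$.

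For (d), note that $\theta_i/4\ge2\theta_{\lfloor i/64\rfloor}$ when $i\ge64$. The count therefore has mean at most
\[
63+64\sum_{i\le n_j}F_j(2\theta_i)\le63+64(L+1)\le128L.
\]
By \eqref{eq:chernoff}, it reaches $K=257L$ with probability at most $e^{-L}$.

Event (e) fails with probability at most $2pme^{-L}$. Altogether, (a)--(e) hold except with probability $(3p+m+2pm)e^{-L}\le6pme^{-L}$.

\emph{Accuracy of Step 2.} Call round $i$ \emph{accurate} if the median estimate of every active feature is within $\theta_i/8$ of $f_j(b_{ji})$. In an accurate round, every active feature satisfies
\begin{equation}\label{eq:flag}
|f_j(b_{ji})|\ge\theta_i/2\ \Longrightarrow\ (j,i)\text{ is flagged}\ \Longrightarrow\ |f_j(b_{ji})|\ge\theta_i/4.
\end{equation}
Condition on levels $(b_{ji})$ that satisfy (a) and (b), and on a history in which the rounds before $i$ are accurate. By (a) and \eqref{eq:flag}, all features with $i_j<i$ are inactive. So the values $v_j=f_j(b_{ji})$ of the active features satisfy $\sum_j\min(1,v_j^2/\theta_i^2)\le u_i$.

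Call a value large if it exceeds $\theta_i$ in absolute value. In one random reading, a given feature shares a column with another feature of large value with probability at most the number of large values divided by $w_i$. The rest of its error in \eqref{eq:reading} has second moment at most $(2\sigma^2+\sum_{|v_j|\le\theta_i}v_j^2)/w_i$. By Chebyshev's inequality, its error exceeds $\theta_i/8$ with probability at most
\[
64\,(u_i+2\sigma^2/\theta_i^2)/w_i\le1/4.
\]
By Hoeffding's inequality, the median of $8L+1$ readings fails with probability at most $e^{-L}$. Summing over features and over the first inaccurate round adds at most $pme^{-L}$ to the failure probability.

\emph{Agreement with the ideal tests.} Suppose that (a)--(e) hold and that all rounds are accurate. By \eqref{eq:flag}, only nonzero components are flagged, so Step 3 does not stop early. By (e), every error in Step 3 is less than $\theta_i/2$ in absolute value. If $j$ is returned, both conditions in \eqref{eq:test} therefore hold at some index, and its ideal test fires.

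Conversely, suppose that the ideal test of $j$ fires at index $i$. If $j$ has fewer than $K$ flags, then it was active in every round. Hence $(j,i)$ is flagged and $j$ is returned. If $j$ has $K$ flags, then by (d) and \eqref{eq:flag} its last flag comes after round $n_j$. Thus $n_j<m$, and $j$ was still active at the index given by (c). That index $i'$ is flagged, and its estimate exceeds $3\theta_{i'}/2$ in absolute value. So $j$ is returned in this case too. \qed

\subsection*{B.3 Proof of Theorem \ref{thm:bayes}}

There are at most $T$ screenings and $N$ further measurements, which gives \eqref{eq:budget}.

Couple every screening with ideal tests as in Proposition \ref{prop:screen}. Let $R^*$ be the set of features for which at least one of these tests fires. The \emph{ideal policy} uses $R^*$ in place of $R$ in Steps 3 and 4 of Algorithm \ref{alg:select}. Conditionally on any truth with at most $\bar s$ nonzero components, the two policies can be coupled to agree except with probability $7pmTe^{-L}$. Their expected opportunity costs thus differ by at most $7pmTe^{-L}\,\EE_SD$. We analyze the ideal policy.

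Fix $S$ with $|S|\le s$, and let $\pi^S$ attain $\OPT_S(N)$. For $j\in S$, let $r_j(f)$ be the expected loss of feature $j$ under $\pi^S$ given $f_j=f$. Then
\[
\OPT_S(N)=\sum_{j\in S}\int r_j\,d\Pi_j.
\]
By independence, $r_j$ is the risk function of a one-feature policy. That policy draws the other components of $S$ from their priors and runs $\pi^S$, adding the simulated components to each observation. We now condition on $\ell$.

\emph{Features outside $R^*$.} Given $f_j=f$, the first $\ell-1$ rehearsals and tests of feature $j$ are independent of the last. By Lemma \ref{lem:quiet}, and because $\pi_j^\ell$ minimizes \eqref{eq:bayes},
\begin{align}
\EE_S\big[\Delta_{f_j}(\hat x_j)1\{j\notin R^*\}\big]
&\le(1+\gamma/2)\int q_j^{\ell-1}(f)\,r(\pi_j^\ell,f)\,d\Pi_j(f)+4e^{-L}\EE_SD_{f_j}\nonumber\\
&\le(1+\gamma/2)\int q_j^{\ell-1}r_j\,d\Pi_j+4e^{-L}\EE_SD_{f_j}.\label{eq:out}
\end{align}

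\emph{Features inside $R^*$.} We have $R^*\subseteq S$, and the pairs $(f_j,1\{j\in R^*\})$ are independent across $j$. Given $R^*$, the components therefore remain independent. Their laws are proportional to $(1-q_j^\ell)\,d\Pi_j$ on $R^*$ and to $q_j^\ell\,d\Pi_j$ on $S\setminus R^*$. The final policy is Bayes-optimal for exactly these laws on $R^*$.

Compare it with the following randomized policy for the features in $R^*$. Draw independent stand-ins for $j\in S\setminus R^*$ from the laws proportional to $q_j^\ell\,d\Pi_j$, and run $\pi^S$ on the real components in $R^*$ together with the stand-ins. This comparison policy uses $S$, which is allowed because it appears only in the analysis. The completed collection of components has the same joint law with $R^*$ as the true collection. Hence its expected loss on $R^*$ is the right side below, and optimality of the final policy gives
\begin{equation}\label{eq:in}
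\EE_S\sum_{j\in R^*}\Delta_{f_j}(\hat x_j)\le\sum_{j\in S}\int(1-q_j^\ell)\,r_j\,d\Pi_j.
\end{equation}

\emph{Averaging.} Add \eqref{eq:out} and \eqref{eq:in}, and average over $\ell$. The coefficient of $r_j(f)$ is
\[
\frac1T\sum_{\ell=1}^T\Big(1-q_j^\ell(f)+(1+\gamma/2)\,q_j^{\ell-1}(f)\Big)
\le1+\frac\gamma2+\frac{q_j^0(f)-q_j^T(f)}T\le1+\gamma.
\]
The remaining terms total at most $(7pmT+4)e^{-L}\,\EE_SD$. Part (1) follows from \eqref{eq:L}.

For part (2), assign the features independently and uniformly to $B=\lceil s^2/\eta\rceil$ groups. Always give the same level to all features of a group. Two members of $S$ share a group with probability at most $s^2/(2B)\le\eta/2$, independently of the components. Otherwise the groups form a problem with $B$ features and $|S|$ relevant ones, with the same optimum and the same benchmark. Apply part (1) to that problem with $\eta/2$ in place of $\eta$. \qed

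\subsection*{B.4 Proof of Theorem \ref{thm:lift}}

Define $R^*$ and the ideal policy as in B.3. By independence and \eqref{eq:chernoff},
\[
\EE\big[D\,1\{|S|>\bar s\}\big]\le\sum_j\EE D_{f_j}\;\PP\big(|S\setminus\{j\}|\ge\bar s\big)\le e^{-L}\,\EE D.
\]
So passing to the ideal policy changes the expected opportunity cost by at most $(7pmT+1)e^{-L}\,\EE D$.

Put $r_j(f)=r(\pi_j^\ell,f)$, which does not depend on $\ell$. By construction,
\[
\EE[\OC_S(\pi^S)]=\sum_j\rho_j\int r_j\,d\Pi_j.
\]
Condition on $\ell$. Lemma \ref{lem:quiet} bounds the expected loss of $j$ on the event $j\notin R^*$ by
\[
(1+\gamma/2)\,\rho_j\int q_j^{\ell-1}r_j\,d\Pi_j+4e^{-L}\,\EE D_{f_j}.
\]

In the final run, each pair $(\zeta_j,f_j)$ is kept if one of its tests fires, in which case $\zeta_j=1$. Otherwise it is redrawn from its conditional law given that all its tests pass. This preserves the law of each pair and the independence across features. Given $f_j=f$ and $j\in R^*$, the other pairs in the final run are thus independent draws from the prior. The expected loss of $j$ on the event $j\in R^*$ is therefore $\rho_j\int(1-q_j^\ell)r_j\,d\Pi_j$. Averaging over $\ell$ as in B.3 and using \eqref{eq:L} completes the proof. \qed

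\subsection*{B.5 Proof of Theorem \ref{thm:minimax}}

We first show that, for every $\varepsilon>0$, some one-feature policy $\pi_1$ satisfies
\begin{equation}\label{eq:one}
\sup_{f\in\cG}r(\pi_1,f)\le\cM_s(N)/s+\varepsilon.
\end{equation}
Let $\cG'\subseteq\cG$ be finite and let $\nu$ be a prior on $\cG'$. Run a nearly minimax $s$-feature policy on $s$ independent draws from $\nu$. Some feature has at most a fraction $1/s$ of the expected loss. Simulating the other features shows that the one-feature Bayes risk under $\nu$ is at most $\cM_s(N)/s$.

The risk vectors of randomized policies form a convex subset of $\mathbb R^{\cG'}$. By the separating hyperplane theorem, the one-feature minimax risk over $\cG'$ is also at most $\cM_s(N)/s$. If $f,f'\in\cG$ and $\|f-f'\|_\infty\le\delta$, Pinsker's inequality gives $|r(\pi,f)-r(\pi,f')|\le2\delta+\sqrt N\delta/(2\sigma)$ for every $\pi$. The class $\cG$ is bounded in a finite dimensional space, so a sufficiently fine finite net $\cG'$ gives \eqref{eq:one}.

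Take $\varepsilon=\eta/5$. Assign the features at random to $B=\lceil2s^2/\eta\rceil$ groups as in B.3. The relevant features are separated except with probability $\eta/4$. Use the parameters of Section \ref{sec:policy} with $(B,1,\eta/4)$ in place of $(p,\gamma,\eta)$. Rehearse $\pi_1$ for every group and screen once. On the returned groups, run an $s$-feature policy with worst-case cost at most $\cM_s(N)+s\varepsilon$, treating its unused coordinates as zero components. Give the other groups their rehearsed selections. If more than $s$ groups are returned, select the baseline.

Suppose that the relevant features are separated. With ideal tests, the returned groups contribute at most $\cM_s(N)+s\varepsilon$. By Lemma \ref{lem:quiet} and \eqref{eq:one}, the others contribute at most $\frac32(\cM_s(N)+s\varepsilon)+4se^{-L}$. The opportunity cost never exceeds $s$. Including both kinds of failure, the total is at most
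\[
\tfrac52\,\cM_s(N)+s\big(\tfrac52\varepsilon+(7Bm+4)e^{-L}+\eta/4\big)\le\tfrac52\,\cM_s(N)+\eta s.
\]
The budget follows from Proposition \ref{prop:screen}. \qed

\subsection*{B.6 Proof of Theorem \ref{thm:lower}}

Fix a policy with budget $n\le cp/\log p$. Let $\sigma=1/p$ and $\varepsilon=p^{-2}$.

\emph{Part (1).} The levels are $\{0,1,+,-\}$. A relevant component has one of three types:
\begin{center}
\begin{tabular}{lcccc}\hline
Type&Probability&$f(1)$&$f(+)$&$f(-)$\\\hline
ordinary&$1-p^{-2}$&$-1$&$0$&$0$\\
plus&$p^{-2}/2$&$-2$&$\varepsilon$&$0$\\
minus&$p^{-2}/2$&$0$&$0$&$\varepsilon$\\\hline
\end{tabular}
\end{center}
Call the last two types special. Put each feature in $S$ independently with probability $1/(2-p^{-2})$. Given that feature $j$ is not special, $v_j=-f_j(1)$ is then uniform on $\{0,1\}$.

A policy that knows $S$ measures all features at level $1$ and adds $|S|$ to the result. It selects $+$ everywhere if the total is negative, and $-$ otherwise. A special feature is set wrongly only if another feature is special or the noise is at least $1$ in absolute value. This has probability at most $2/p$. The expected number of special features is at most $1/p$, so $\EE\,\OPT_S(1)\le2p^{-4}$. Also $D\le3p$.

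Now condition on $j$ being the only special feature. Let $\tau_j$ be the total variation distance between the laws of the given policy's selection under the two special types. That policy then sets $j$ wrongly with probability at least $(1-\tau_j)/2$. We show that the average of $\tau_j$ is at most $1/2$. This gives $\EE\,\OC_S(\pi)=\Omega(p^{-3})$ and proves the claim.

By Pinsker's inequality, deleting the values $\varepsilon$ from the measurements changes $\tau_j$ by at most $\sqrt n\,\varepsilon/\sigma=o(1)$. After this deletion, the policy observes noisy subset sums of $-v$, and the two types correspond to $v_j=2$ and $v_j=0$.

We follow \citet{baryossef2004}. Write $h^2(P,P')=1-\sum_t\sqrt{P(t)P'(t)}$ for the squared Hellinger distance. Total variation is at most $\sqrt2\,h$. We also use their Lemma 6.2: if a uniform bit selects between $P$ and $P'$, then its mutual information with the sample is at least $h^2(P,P')$ bits.

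Let $v$ be uniform on $\{0,1\}^p$, and let $\chi$ be an independent uniform coloring of the features with two colors. Let $\omega$ collect the noise and the policy's random seed. Let $Y$ record, for each measurement, the subset sums within the two color classes. Since the $v_j$ are independent,
\[
\sum_jI(v_j;Y\mid\chi,\omega)\le I(v;Y\mid\chi,\omega)\le2n\log_2(p+1).
\]
Fix $j$, $\omega$ and the colors of the other features. Let $P_{ab}$ be the law of $Y$ when feature $j$, whenever it is at level $1$, contributes $a$ to the first sum and $b$ to the second. A value $t$ of $Y$ determines all the measured alternatives. Its consistency with the two independent color classes can be checked separately, so $P_{ab}(t)=\alpha_a(t)\beta_b(t)$. It follows that
\[
h(P_{00},P_{11})=h(P_{10},P_{01})\le h(P_{00},P_{10})+h(P_{00},P_{01}).
\]
Averaging over the color of $j$ and over the conditioning gives
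\[
\EE\,h^2(P_{00},P_{11})\le4\,I(v_j;Y\mid\chi,\omega).
\]
The selection is a function of $(Y,\omega)$, and $P_{00}$ and $P_{11}$ describe $v_j=0$ and $v_j=2$. The average of $\tau_j$ is thus at most $4\sqrt{n\log_2(p+1)/p}+o(1)$. This is below $1/2$ when $c$ is small.

\emph{Part (2).} The levels are $\{0,1\}$, at most one feature may be at level $1$, and a relevant component has $f_j(1)=1$. For $S=\{j\}$ we have $\OPT_S(1)=0$ and $D=1$. Run the policy on the zero function. Its measurements and its selection move at most $n+1$ features from baseline. So some $j$ is never moved with probability at least $1-(n+1)/p\ge1/2$. On that event the run under $S=\{j\}$ is identical and loses $1$.

\emph{Part (3).} The levels are $\{0,\ldots,p\}$. The component of a relevant pair $\{j,k\}$ is $1\{x_j=k,\ x_k=j\}$. An alternative activates at most $p/2$ of the $p(p-1)/2$ pairs. The argument of part (2) gives a pair for which the expected opportunity cost is at least $1-(n+1)/(p-1)\ge1/2$. Again $\OPT_S(1)=0$ and $D=1$.

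\emph{Part (4).} Let $\beta_1,\ldots,\beta_{p-1}$ be independent standard normal variables. A feature $j<p$ has levels $\{0,+,-\}$, with $f_j(\pm)=\pm\varepsilon\beta_j$ if it is relevant. Feature $p$ has levels $\{0,\ldots,p-1\}$, with $f_p(k)=\beta_k-p$ for $k\ge1$. Take $S=\{j,p\}$. Then $\EE_SD=O(p)$.

A policy that knows $S$ measures $x_p=j$ with the other features at baseline, and so observes $\beta_j+\sigma Z$. It sets $x_j$ to the sign of this number and sets $x_p=0$. A wrong sign requires $|\beta_j|\le\sigma|Z|$. Hence
\[
\OPT_S(1)\le2\varepsilon\sigma+\EE\big(\max_k\beta_k-p\big)^+=O(p^{-3}).
\]

For the given policy, consider the reference run in which $f_j$ is deleted from the measurements. This run is the same for all $j$. By Pinsker's inequality, the joint law of $\beta$ and the run changes by at most $\sqrt n\,\varepsilon/(2\sigma)=o(1)$ in total variation. For some $j$, the reference run never measures $x_p=j$ with probability at least $1/2$. Given this event, $\beta_j$ is standard normal and independent of the selection. So in the actual run, with probability at least $\frac12\PP(\beta_j\ge1)-o(1)$, we have $|\beta_j|\ge1$ and $\hat x_j$ differs from the sign of $\beta_j$. The loss is then at least $\varepsilon$. Thus $\OC_S(\pi)=\Omega(p^{-2})$, which proves the claim. \qed

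\end{document}
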